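# Robust Q-learning with Many Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Q-learning estimates linear blip functions without multiplying inverse probabilities. We ask whether it therefore avoids an exponential dependence on the number of stages $T$, and whether any method can. Its variance can grow exponentially even in a fair-coin trial with one binary tailoring variable per stage, and we find the exact worst-case rate. The problem itself is neither exponential nor polynomial. If treatment probabilities are at least $\epsilon$ and the tailoring variables have conditioning constant $L$, the minimax number of patients needed to learn a nearly optimal regime is
$$\exp\Big\{(1+o(1))\sqrt{2T\log(1/\epsilon)\log(LT)}\Big\}.$$
The same expression gives the worst-case efficiency bound. A change of pseudo-outcome attains that bound, using the nuisance functions and rate conditions that robust Q-learning already requires.

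## 1 Introduction

A dynamic treatment regime prescribes a treatment at each of several decision points, given the patient's history. Much of the statistical theory is written for two decision points, whereas studies of chronic disease and mobile health can have hundreds. Inverse probability weighting is then of little use, since its variance can be of order $\epsilon^{-T}$. Structural nested models (Murphy, 2003; Robins, 2004) appear to offer a way out. They model only the treatment contrasts, or blip functions, and need neither products of weights nor a Markov assumption.

Ertefaie, McKay, Oslin and Strawderman (2021) fit such models by applying the transformation of Robinson (1988) at each of two stages; see Lewis and Syrgkanis (2020) for a related multi-period method. Their first stage influence function is $V_1^{-1}(J_1+KV_2^{-1}J_2)$, where the matrix $K$ hands second stage error back to the first stage. With $T$ stages, an error can be handed back $T-1$ times. We ask how large the result can be when their boundedness and positive definiteness assumptions hold uniformly over stages, and how much of the growth is unavoidable.

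The closest results come from reinforcement learning. Wang, Foster and Kakade (2021) show that linear Q-functions and well-conditioned features can require exponentially many observations, but they do not assume positivity. Jia et al. (2024) give exponential lower bounds for complete trajectories and general function classes. Li and Jiang (2026) exhibit exponential amplification by projected dynamics despite good feature coverage. Polynomial guarantees use additional structure, such as Markov dynamics with bounded state density ratios (Kallus and Uehara, 2020), or bounded density ratios together with linearity of the Q-function of every regime (Tkachuk, Weisz and Szepesvári, 2024). For well-conditioned linear blips under stagewise positivity, we know of no earlier subexponential upper bound and no earlier superpolynomial lower bound.

In this paper we prove both, with the same leading constant in the exponent. The upper bound uses weighting within blocks of stages and the blip model between blocks. Combining a few steps of weighting with a model is an established device (Precup, Sutton and Singh, 2000; Thomas and Brunskill, 2016). Blocks of length about $\sqrt T$ also underlie a known running time bound for deterministic systems with linear value functions, which Kane et al. (2023) nearly match under a complexity hypothesis. Weisz, Szepesvári and György (2022) obtain a root-exponential query lower bound for planning when the dimension and the number of actions grow. Our lower bound concerns the number of patients, is unconditional, and needs only two treatments and two coefficients per stage.

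## 2 Notation and Formulation

We observe $n$ independent copies of $(X_1,A_1,\dots,X_T,A_T,Y)$, where $A_t\in\{0,1\}$. Let $H_t=(X_1,A_1,\dots,X_t)$, and let $S_t$ be a known vector-valued function of $H_t$. Define
$$Q_T(H_T,A_T)=E(Y\mid H_T,A_T),\qquad Q_t(H_t,A_t)=E\{\max_aQ_{t+1}(H_{t+1},a)\mid H_t,A_t\}.$$
The blip function is $\Delta_t=Q_t(H_t,1)-Q_t(H_t,0)$. Writing $Q_t=Q_t(H_t,A_t)$, the nuisance functions are $\mu_{tA}=E(A_t\mid H_t)$ and $\mu_{tY}=E(Q_t\mid H_t)$.

The value of a regime is the mean of $Y$ when the regime replaces the treatment mechanism and all other conditional laws are kept. Its regret is the shortfall from the largest value. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\mathbb P_n$ for the sample mean.

**Assumption 1.** $\Delta_t=S_t^\top\beta_t$ for every $t$.

**Assumption 2.** $|Y|\le1$, and $\epsilon\le\mu_{tA}\le1-\epsilon$ for every $t$.

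**Assumption 3.** $|S_t|^2\le L$ and $E(S_tS_t^\top)\succeq I$ for every $t$.

Assumption 3 is a quantitative form of Assumptions 1 and 5 of Ertefaie et al. (2021). Our assumptions imply $\dim S_t\le L$ and $|\beta_t|\le2$. Set
$$\kappa=\log(1/\epsilon),\qquad \Lambda=\sqrt{2T\kappa\log(LT)}.$$
Throughout, $o(1)$ and $\sim$ refer to $T\to\infty$ with $\epsilon\in(0,1/2]$ fixed, $L=L_T\ge2$ and $\log L=o(T)$. Such terms depend on neither the law nor $n$. The symbol $o_p$ refers to $n\to\infty$ at a fixed law.

## 3 A Look-ahead Formulation of Robust Q-learning

### 3.1 The pseudo-outcome

For $b=(b_1,\dots,b_T)$, let $d_t(b)=I(S_t^\top b_t>0)$ and
$$R_t(b)=S_t^\top b_t\{d_t(b)-A_t\}\ge0,\qquad \tilde Y_t(b)=Y+\sum_{s>t}R_s(b),$$
$$e_t(b)=\tilde Y_t(b)-\mu_{tY}-(A_t-\mu_{tA})S_t^\top b_t .$$
An omitted argument means $b=\beta$. Robust Q-learning minimizes the mean square of $e_t(b)$ over $b_t$, for $t=T,\dots,1$. Every later coefficient enters this regression through $\tilde Y_t(b)$.

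To remove some of this dependence, define the weights
$$W_{t,s}(b)=\prod_{r=t+1}^s\frac{I\{A_r=d_r(b)\}}{A_r\mu_{rA}+(1-A_r)(1-\mu_{rA})},\qquad W_{t,t}=1,\quad W_{t,t-1}=0.$$
For each $t$ choose a stage $t^+\in\{t,\dots,T\}$, put $k_t=t^+-t$, and let
$$Y_t^\sharp(b)=\tilde Y_t(b)+\sum_{s=t+1}^{t^+}\{W_{t,s}(b)-W_{t,s-1}(b)\}\,e_s(b).\tag{1}$$
The added terms are weighted residuals from regressions already fitted. Theorem 1 shows that they cancel the first order effect of errors in $b_{t+1},\dots,b_{t^+}$.

### 3.2 The block schedule

Let $q=\lceil\log(LT)/\kappa\rceil$. Counting backward from stage $T$, divide the stages into blocks of lengths $q,2q,\dots,mq$, truncating the $m$th block at stage 1. The *block schedule* takes $t^+$ to be the latest stage in the block containing $t$. We have
$$m\sim\sqrt{2T/q},\qquad m\log(LT)\sim\kappa mq\sim\Lambda .\tag{2}$$
Early blocks can afford larger weights because their errors are handed back fewer times.

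## 4 Estimation and corresponding theory

### 4.1 Estimation in practice

Let $\hat\mu_{tA}$ and $\hat\mu_{tY}$ be fitted on an independent sample. A hat on any function above indicates that these fits have been substituted. For $t=T,\dots,1$, compute
$$\hat\beta_t=\arg\min_{b_t}\ \mathbb P_n\big\{\hat Y_t^\sharp(\hat\beta)-\hat\mu_{tY}-(A_t-\hat\mu_{tA})S_t^\top b_t\big\}^2.\tag{3}$$
This is ordinary least squares, because (1) involves only later coefficients. The schedule $t^+=t$ gives robust Q-learning.

### 4.2 Theoretical results

The next conditions are the multi-stage versions of Assumptions 2–4 and 6 of Ertefaie et al. (2021), with the fits truncated to their known ranges.

**Assumption 4.** For every $t$, $\epsilon\le\hat\mu_{tA}\le1-\epsilon$, $|\hat\mu_{tY}|\le1$, $\|\hat\mu_{tY}-\mu_{tY}\|=o_p(1)$, and
$$\|\hat\mu_{tA}-\mu_{tA}\|\,\big(\|\hat\mu_{tA}-\mu_{tA}\|+\|\hat\mu_{tY}-\mu_{tY}\|\big)=o_p(n^{-1/2}).$$

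**Assumption 5.** $P(S_t^\top\beta_t=0)=0$ for $t\ge2$.

**Theorem 1.** *Under Assumptions 1–5 and for any schedule, $\hat\beta_t-\beta_t=\mathbb P_n\varphi_t+o_p(n^{-1/2})$, where*
$$V_t\varphi_t=J_t+\sum_{s>t^+}K_{ts}\varphi_s,\tag{4}$$
$$V_t=E\{(A_t-\mu_{tA})^2S_tS_t^\top\},\qquad K_{ts}=E\{(A_t-\mu_{tA})W_{t,t^+}(d_s-A_s)S_tS_s^\top\},$$
$$J_t=(A_t-\mu_{tA})S_t\sum_{s=t}^{t^+}(W_{t,s}-W_{t,s-1})e_s .$$

We first apply this to robust Q-learning. Call a law a *simple trial* if it satisfies Assumptions 1, 2 and 5, every $\mu_{tA}$ equals $1/2$, $S_1=1$, and $S_t=(1,Z_t)^\top$ for $t\ge2$, where $Z_t=\pm1$ and $EZ_t=0$. Assumption 3 then holds with $L=2$. Let $\chi_1,\chi_2,\dots$ denote independent fair signs.

**Theorem 2.** *Take $t^+=t$. The supremum of $\operatorname{var}(\varphi_1)$ over simple trials is at least $2(3/2)^T$ for every $T$. It equals $\rho^{(1+o(1))T}$, where $\rho\in[3/2,2)$ is the unique solution of*
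$$E\Big|\sum_{k\ge1}\rho^{-k/2}\chi_k\Big|=1 .$$

For comparison, full inverse probability weighting has growth rate 2 in these trials. The exponential growth is a property of both estimators rather than of the model.

**Theorem 3.**

*(a) Under Assumptions 1–5, the block schedule gives $\sum_tE|\varphi_t|^2\le e^{(1+o(1))\Lambda}$.*

*(b) For all large $T$ there is a family $\{P_\theta:|\theta|\le1\}$ satisfying Assumptions 1–3 and 5, with common propensities and tailoring variables, in which every regular estimator of $\beta_1$ has asymptotic variance at least $e^{(1-o(1))\Lambda}$. In this family $S_1=1$, and for $t\ge2$ we have $\dim S_t=2$ and $\Delta_t\ge1/(8T)$. If $\epsilon=1/2$ and $L=2$, its members are simple trials.*

Robust Q-learning can thus be exponentially inefficient. The boundedness in Assumption 3 is essential to the improvement: a fixed number of moments does not suffice.

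**Corollary 1.** *Fix $2\le p<\infty$ and let $L\to\infty$. Replace Assumption 3 by the following: $S_t$ is bounded by an unspecified constant, $\dim S_t\le L$, $E(S_tS_t^\top)$ is nonsingular, and $\|v^\top S_t\|_p\le\sqrt L\,\|v^\top S_t\|$ for all $v$. Take $S_1=1$. Then the worst-case asymptotic variance of $\hat\beta_1$ under the block schedule is $\epsilon^{-(2/p+o(1))T}$, and no regular estimator has a smaller worst-case exponent.*

### 4.3 Generalization to finite samples and ties

Theorem 3 lets $n$ grow first, so it does not by itself give a sample size. We now drop Assumptions 4 and 5 and suppose that the propensities are known, as they are in a trial.

Let $\mathcal B=\{b:\max_t|b_t|\le2\}$ and $U(b)=Y+\sum_sR_s(b)$. Let $\Xi_t$ consist of the functions
$$\xi=z_+W_{t,t^+}(b')-z_-W_{t,t^+}(b''),\qquad z=(A_t-\mu_{tA})v^\top S_t,\tag{5}$$
where $|v|=1$, $b',b''\in\mathcal B$, and $z_\pm$ are the positive and negative parts of $z$. Using the block schedule, let $\check\beta$ minimize over $\mathcal B$, to within $1/n$, the criterion
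$$\max_t\ \epsilon^{k_t/2}\sup_{\xi\in\Xi_t}|\mathbb P_n\{\xi\,U(b)\}| .$$
Allowing two regimes in (5) gives all terms arising from wrong decisions inside a block the same sign. This is why no margin condition is needed.

**Theorem 4.**

*(a) Under Assumptions 1–3, for every $n$, both $E\sum_t|\check\beta_t-\beta_t|$ and the expected regret of $d(\check\beta)$ are at most $\{e^{(1+o(1))\Lambda}/n\}^{1/2}$.*

*(b) For all large $T$ and every $n$, any method of choosing a regime has expected regret at least*
$$\tfrac1{32}\min\big[1,\{e^{(1-o(1))\Lambda}/n\}^{1/2}\big]$$
*at some member of the family in Theorem 3(b).*

Hence, for any fixed $0<\alpha<1/32$, the minimax sample size for expected regret $\alpha$ is $e^{(1+o(1))\Lambda}$.

## 5 Least favorable trials

Neither construction has covariates, and both have $Y\in\{-1,1\}$. Write $a_t=2A_t-1$, and adopt the convention $\operatorname{sgn}(0)=a_1$.

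### 5.1 A hard trial for robust Q-learning

Define $y_1^*=1$ and $y_t^*=E|\sum_{s<t}y_s^*\chi_s|$. Randomize by fair coins and set
$$Z_1=1,\qquad Z_t=\operatorname{sgn}\Big(\sum_{s<t}y_s^*a_s\Big),\qquad Q_T=\frac1{2T}\sum_tI(a_t=Z_t).$$
For $t\ge2$, $Z_t$ is an odd function of the past signs, so $EZ_t=0$. An optimal continuation collects every remaining term of the sum, so $\Delta_t=Z_t/(2T)$. This is therefore a simple trial. It describes a habit-forming treatment, which helps exactly those patients whose recency-weighted exposure is above average.

### 5.2 A hard trial for every method

Let $\mu_{1A}=1/2$, and $\mu_{tA}=\epsilon$ for $t\ge2$. Given $\ell\ge1$ and step sizes $c_1\ge c_2\ge\dots>0$, define $G_2=c_1a_1$ and, for $t\ge2$,
$$Z_t=\operatorname{sgn}(G_t)\min\{\ell,\max(1,|G_t|/c_t)\},\qquad G_{t+1}=G_t-(1-A_t)c_tZ_t.\tag{6}$$
Take $S_1=1$ and $S_t=(1,Z_t)^\top$. Given constants $\gamma_t>\sup c_t|Z_t|$, let $P_\theta$ have
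$$Q_T=\theta G_{T+1}-\sum_{t\ge2}\gamma_t(1-A_t)=\theta c_1a_1-\sum_{t\ge2}(1-A_t)(\gamma_t+\theta c_tZ_t).\tag{7}$$
The second form shows that treatment is optimal at every stage $t\ge2$, and that
$$\Delta_1=2\theta c_1,\qquad\Delta_t=\gamma_t+\theta c_tZ_t .$$
Changing $A_1$ changes the sign of every $Z_t$, so $EZ_t=0$. Thus $E(S_tS_t^\top)\succeq I$ and $|S_t|^2\le1+\ell^2$.

The state $G_t$ carries the effect of the first treatment. It persists in a patient who is always treated thereafter, while each missed treatment moves it one step in the direction of zero. We will choose the steps so that $G_{T+1}$, the only part of the outcome informative about $\theta$, is extremely small in mean square.

## 6 Discussion

Well-conditioned linear blips reduce the cost of $T$ stages from exponential to root-exponential, and no further. The remaining cost is unrelated to non-regularity. In Section 5.2 all later optimal rules are known and the only unknown is a scalar.

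The results are worst-case statements for long horizons, and the $o(1)$ terms may decay slowly. They give no reason to modify robust Q-learning in a study with two or three stages. Unlike Ertefaie et al. (2021), we assume that the blips are correctly specified; otherwise the limit of (3) can depend on the schedule. Finally, (3) is easy to compute but its guarantee is asymptotic, while $\check\beta$ requires a nonconvex search. We do not know whether a polynomial-time method satisfies Theorem 4(a).

# Supplementary material

The proofs use three lemmas. Below, $C$ denotes a constant that may depend on $\epsilon$.

**Lemma 1** (Giné and Guillou, 2001, Proposition 2.1). *Let $\mathcal F$ be a measurable class of functions with $|f|\le F$ and $\|f\|\le\sigma\le F$. Suppose that for every probability measure $\nu$ and $0<\delta<1$, $\mathcal F$ is covered by $(A/\delta)^D$ balls of $L^2(\nu)$-radius $\delta F$, where $A\ge5$ and $D\ge1$. Then, with $\Gamma=D\log(AF/\sigma)$,*
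$$E\sup_{f\in\mathcal F}|\mathbb P_nf-Ef|\le C\{\sigma\sqrt{\Gamma/n}+F\Gamma/n\}.$$

**Lemma 2.** *Under Assumptions 1 and 2, let $W=W_{t,s}(b)$ for any $b$ and $t\le s$. Then:*

*(i) $0\le W\le\epsilon^{-(s-t)}$ and $E(W\mid H_t,A_t)=1$, so $E(W^2\mid H_t,A_t)\le\epsilon^{-(s-t)}$;*

*(ii) $WR_r(b)=0$ for $t<r\le s$;*

*(iii) $E(W\tilde Y_t\mid H_t,A_t)=Q_t$, and $e_t=\tilde Y_t-Q_t$ satisfies $|e_t|\le2T$;*

*(iv) the regret of a regime is the mean of $\sum_tR_t$ under that regime. Under Assumption 3, the regret of $d(b)$ is at most $\sqrt L\sum_t|b_t-\beta_t|$.*

*Proof.* Parts (i) and (ii) follow from the definitions. Since $\max_aQ_r(H_r,a)=Q_r+R_r$,
$$\tilde Y_t-Q_t=(Y-Q_T)+\sum_{r>t}\{\max_aQ_r(H_r,a)-Q_{r-1}\}.$$
Each term has mean zero given the preceding history and treatment. This remains true under any change of treatment mechanism, and weighting by $W$ is such a change. Also $Q_t=\mu_{tY}+(A_t-\mu_{tA})\Delta_t$, $|Q_t|\le1$ and $R_r\le2$. This proves (iii).

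The same telescoping, started from the optimal value, gives the first claim in (iv). For the second, $|R_t(b)-R_t|\le|S_t^\top(b_t-\beta_t)|$ always, and $R_t(b)=0$ under the regime $d(b)$. ∎

**Lemma 3.** *Under the block schedule, suppose that nonnegative numbers $x_t$ satisfy*
$$x_t\le\eta\,\epsilon^{-k_t/2}+\epsilon^{-1}\sqrt L\sum_{s>t^+}x_s\qquad(1\le t\le T).\tag{8}$$
*Then $\sum_tx_t\le\eta\,e^{(1/2+o(1))\Lambda}$.*

*Proof.* Let $N_j$ be the sum of the $x_t$ over blocks $1,\dots,j$, counted from the end, with $N_0=0$. Block $j$ has at most $mq$ stages, each with $k_t\le jq$. Hence
$$N_j\le mq\,\eta\,e^{\kappa qj/2}+(1+mq\sqrt L/\epsilon)N_{j-1}.$$
Put $B=\max(e^{\kappa q/2},\,1+mq\sqrt L/\epsilon)$. Induction gives $N_j\le jmq\,\eta B^j$. Since $mq\sim\sqrt{2Tq}$ and $\log q=o\{\log(LT)\}$, we have $2\log B\sim\log(LT)$. The result follows from (2). ∎

## S1 Proof of Theorem 1

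The argument is the usual one for orthogonal moments (Chernozhukov et al., 2018). Put $h=\hat\beta-\beta$, and assume by backward induction that the expansion holds at all stages after $t$. Define
$$\xi_{ts}(b)=(A_t-\mu_{tA})S_t\{W_{t,s}(b)-W_{t,s-1}(b)\},\qquad t\le s\le t^+,$$
which involves only coefficients after stage $t$. The normal equations for (3) are
$$\sum_{s=t}^{t^+}\mathbb P_n\{\hat\xi_{ts}(\hat\beta)\,\hat e_s(\hat\beta)\}=0.\tag{9}$$
For binary $A$ and $d$ and any $0<\mu<1$,
$$\frac{I(A=d)}{A\mu+(1-A)(1-\mu)}-1=\frac{(A-\mu)(d-\mu)}{\mu(1-\mu)}.$$
Thus $\hat\xi_{ts}(b)$ is $A_s-\hat\mu_{sA}$ times a bounded function of $H_s$. Likewise, $E(\xi_{ts}\mid H_s)=0$.

Condition on the training sample. We have
$$\hat e_s(\beta)=e_s-(\hat\mu_{sY}-\mu_{sY})+(\hat\mu_{sA}-\mu_{sA})\Delta_s,\qquad E(e_s\mid H_s,A_s)=0 .$$
By Assumption 4, the mean of $\hat\xi_{ts}(b)\hat e_s(\beta)$ is therefore $o_p(n^{-1/2})$, uniformly in $b$.

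The functions $\hat\xi_{ts}(b)\hat e_s(\beta)-\xi_{ts}e_s$ are bounded and depend on $b$ only through finitely many half-space indicators. They satisfy the covering condition of Lemma 1 with constants free of the training sample. By Assumptions 4 and 5, their largest $L^2$ norm over $|b-\beta|\le\delta$ vanishes in probability as $n\to\infty$ and then $\delta\to0$. Lemma 1 gives
$$\mathbb P_n\{\hat\xi_{ts}(\hat\beta)\hat e_s(\beta)\}=\mathbb P_n(\xi_{ts}e_s)+o_p(n^{-1/2}).$$

Next,
$$\hat e_s(\hat\beta)-\hat e_s(\beta)=-(A_s-\hat\mu_{sA})S_s^\top h_s+\sum_{r>s}(d_r-A_r)S_r^\top h_r,$$
apart from a remainder bounded by $\sum_{r>s}|S_r^\top h_r|\,I(|S_r^\top\beta_r|\le|S_r^\top h_r|)$. The sample mean of this bound is $o_p(n^{-1/2})$, by Assumption 5 and the induction hypothesis.

By the law of large numbers and $E(\xi_{ts}\mid H_s)=0$, the coefficient of $h_r$ in the $s$th term of (9) converges to $E\{\xi_{ts}(d_r-A_r)S_r^\top\}$. This holds for $r>s$, for $r=s$, and for $r<s$, where both are zero. Summing over $s$ gives
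$$E\{(A_t-\mu_{tA})W_{t,t^+}(d_r-A_r)S_tS_r^\top\}.$$
This matrix equals $-V_t$ for $r=t$, zero for $t<r\le t^+$, and $K_{tr}$ for $r>t^+$. Equation (9) is linear in $h_t$, and $V_t$ is nonsingular. Solving it proves (4). ∎

## S2 Proof of Theorem 2

Let $\tau_s=2d_s-1$. In a simple trial $V_t=I/4$, and (4) becomes
$$\varphi_t=2a_tS_te_t+\sum_{s>t}E(a_t\tau_sS_tS_s^\top)\varphi_s .$$
Define recursively $g_1=1$, $M_t=\sum_{r\le t}a_rg_r^\top S_r$ and $g_s=E(M_{s-1}\tau_sS_s)$. Multiplying the $t$th equation by $g_t^\top$ and summing cancels $\varphi_2,\dots,\varphi_T$. It leaves $\varphi_1=2\sum_ta_t(g_t^\top S_t)e_t$.

For $s\ge2$, the coordinates of $S_s$ are an orthonormal basis for the functions of $Z_s$, and $\tau_s$ is such a function. Since $EM_{s-1}=0$,
$$g_s^\top S_s=E(M_{s-1}\tau_s\mid Z_s)=y_s\tau_sZ_s,\qquad y_s=E(M_{s-1}Z_s).$$
Put $y_1=1$, $\chi_1=a_1$ and $\chi_s=a_s\tau_sZ_s$. Each $\chi_s$ is a fair sign given $H_s$, so these signs are independent. We obtain
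$$M_t=\sum_{s\le t}y_s\chi_s,\qquad\varphi_1=2\sum_ty_t\chi_te_t.$$

The function $E|\sum_sy_s\chi_s|$ is even and convex in each $y_s$, hence nondecreasing in each $|y_s|$. Since $|y_t|\le E|M_{t-1}|$, induction gives $|y_t|\le y_t^*$. Thus every simple trial has
$$|\varphi_1|\le4T\sum_ty_t^*.\tag{10}$$
In the trial of Section 5.1, $\tau_t=Z_t$, so $\chi_t=a_t$ and, by induction, $y_t=y_t^*$. Each $e_t-Y$ is a function of $(H_T,A_T)$, and $\operatorname{var}(Y\mid H_T,A_T)\ge3/4$. Therefore
$$\operatorname{var}(\varphi_1)\ge4E\{M_T^2\operatorname{var}(Y\mid H_T,A_T)\}\ge3\sum_t(y_t^*)^2.\tag{11}$$
Szarek (1976) proved that $(E|\sum_sy_s\chi_s|)^2\ge\frac12\sum_sy_s^2$. Hence $\sum_t(y_t^*)^2\ge(3/2)^{T-1}$, which proves the first claim.

For $\lambda>1$, let $\Psi(\lambda)=E|\sum_{k\ge1}\lambda^{-k}\chi_k|$. This function is continuous, and it is strictly decreasing because $\lambda\Psi(\lambda)$ is nonincreasing. The inequalities of Szarek and Jensen give $\frac12\le(\lambda^2-1)\Psi(\lambda)^2<1$. So $\Psi=1$ has a unique root $\sqrt\rho$, and $3/2\le\rho<2$.

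Monotonicity and induction give $y_t^*\le\rho^{(t-1)/2}$. Conversely, let $1<\lambda<\sqrt\rho$ and choose $k_0$ with $E|\sum_{k\le k_0}\lambda^{-k}\chi_k|\ge1$. Since every $y_t^*\ge1$, the bound $y_t^*\ge\lambda^{t-k_0}$ holds for $t\le k_0$, and it extends to all $t$ by induction. Thus $(y_T^*)^{2/T}\to\rho$, and (10) and (11) complete the proof. ∎

## S3 Proof of Theorem 3

**Part (a).** The estimator is equivariant under linear changes of $S_t$. Standardizing $S_t$ can only decrease $|S_t|$ and increase $|\varphi_t|$, so we may assume $E(S_tS_t^\top)=I$. Then $V_t\succeq(\epsilon/2)I$.

Lemma 2 gives $\|J_t\|\le4T^2\sqrt L\,\epsilon^{-k_t/2}$. For unit vectors $v$ and $w$, it also gives
$$|v^\top K_{ts}w|\le\sqrt L\,E\{|A_t-\mu_{tA}|\,|v^\top S_t|\,W_{t,t^+}\}\le\sqrt L/2 .\tag{12}$$
This bound does not depend on $k_t$, because the weight enters only through its conditional mean. By (4), $x_t=\|\varphi_t\|$ satisfies (8) with $\eta=8T^2\sqrt L/\epsilon=e^{o(\Lambda)}$. Lemma 3 proves the claim.

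**Part (b).** In Section 5.2, take $\ell=\sqrt{L-1}$, $c_1=1/16$ and $\gamma_t=\ell c_t+1/(8T)$. Put
$$u=\lfloor\sqrt T/\log T\rfloor,\qquad u_0=\lceil2\Lambda+T^{3/4}\rceil,\qquad B=u\ell .$$
Then $u_0=o(T)$, $B^2\le LT$, and $2\log B\sim\log(LT)$.

Starting at stage 2, lay out consecutive stretches numbered $0,1,\dots,m'$. Stretch 0 has $4u_0$ stages, and stretch $j\ge1$ has $(m'-j+1)q$ stages. Take $m'$ as large as the horizon permits, so that $m'\sim m$. On stretch $j$, use the step size
$$c_t=c^{(j)}=\frac{c_1}{u_0\ell}B^{-j}.$$
Any leftover stages use $c^{(m')}$.

By (6), $G_{t+1}=G_t$ when $A_t=1$, and
$$|G_{t+1}|\le\max(c_t,\ |G_t|-\ell c_t)\quad\text{when }A_t=0.\tag{13}$$
In particular, $|G_s|\le\max(|G_t|,c_t)$ for $s\ge t$, and $|G_{T+1}|\le c_1$. For large $T$,
$$\sum_{t\ge2}\ell c_t\le4c_1+\frac{Tc_1}{u_0u}\le5c_1 .$$
Thus (7) satisfies $|Q_T|\le6c_1+1/8=1/2$. The laws $P_\theta$ are therefore well defined and have the stated structural properties.

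Call stretch 0 *good* if it contains at least $u_0$ untreated stages, and a later stretch *good* if it contains at least $u$. By (13) and induction, if stretches $0,\dots,j$ are good then $|G|\le c^{(j)}$ from the end of stretch $j$ onward.

Hoeffding's inequality shows that stretch 0 is bad with probability at most $e^{-u_0/2}\le e^{-\Lambda}$. Stretch $j\ge1$, of length $k=(m'-j+1)q$, is bad with probability at most
$$\sum_{i<u}\binom ki\epsilon^{k-i}\le(T/\epsilon)^u\epsilon^k\le(T/\epsilon)^uB^{-2(m'-j+1)},$$
because $\epsilon^q\le(LT)^{-1}\le B^{-2}$. If $j\ge1$ is the first bad stretch, then $|G_{T+1}|\le c_1B^{-(j-1)}$. If no stretch is bad, then $|G_{T+1}|\le c_1B^{-m'}$. Consequently
$$\omega:=\frac{EG_{T+1}^2}{c_1^2}\le e^{-\Lambda}+B^{-2m'}\{1+m'(T/\epsilon)^u\}=e^{-(1-o(1))\Lambda}.\tag{14}$$
The last step uses $2m'\log B\sim\Lambda$ and $u\log(T/\epsilon)=O(\sqrt T)=o(\Lambda)$.

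Only the conditional law of $Y$ depends on $\theta$. The Fisher information is $E\{G_{T+1}^2/(1-Q_T^2)\}\le4c_1^2\omega/3$, while $\beta_1=2\theta c_1$. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator has variance at least the Cramér–Rao bound. Here that bound is at least $3/\omega$. ∎

## S4 Proof of Corollary 1

For the upper bound, standardize $S_t$ as before. The bound on $\|J_t\|$ used only $E|S_t|^2\le L$, so it still holds. Let $p'=p/(p-1)\le2$. Lemma 2(i) gives $E(W_{t,t^+}^{p'}\mid H_t,A_t)\le\epsilon^{-k_t(p'-1)}$. Hölder's inequality then replaces the right side of (12) by $\epsilon^{-k_t/p}\sqrt L/2$.

In the proof of Lemma 3, a block of length $k$ now contributes an extra factor of at most $\epsilon^{-k/p}$. These factors multiply to at most $\epsilon^{-T/p}$. Hence $\operatorname{var}(\varphi_1)\le\epsilon^{-2T/p}e^{(1+o(1))\Lambda}$, and $\Lambda=o(T)$.

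For the lower bound, fix $\bar p>p$ and use Section 5.2 with
$$\ell=\infty,\qquad c_t=\epsilon^{(t-1)/\bar p}/(8T),\qquad\gamma_t=1/(4T).$$
Then $|G_t|\le c_1$, $c_t|Z_t|\le c_1$ and $|Q_T|\le1/2$. Let $t-i$ be the last untreated stage in $\{2,\dots,t-1\}$, or stage 1 if there is none. Then $|G_t|\le c_{t-i}=c_t\epsilon^{-i/\bar p}$, and each value of $i$ has probability at most $\epsilon^{i-1}$. Therefore
$$E|Z_t|^p\le C_0,\qquad EG_{T+1}^2\le C_0c_{T+1}^2,\qquad C_0=\sum_{i\ge1}\epsilon^{i-1-ip/\bar p}<\infty .$$
The first bound verifies the moment condition once $L\ge1+C_0^{2/p}$. The second gives $\omega\le C_0\epsilon^{2T/\bar p}$. Apply the variance bound $3/\omega$ and let $\bar p\downarrow p$.

The estimator (3) also obeys this bound. Indeed, its estimating functions have mean zero under every $P_\theta$. Differentiating that identity shows that the covariance of $\varphi_1$ with the score is $2c_1$, and the Cauchy–Schwarz inequality applies. ∎

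## S5 Proof of Theorem 4

**Part (a).** Let $\xi\in\Xi_t$. By Lemma 2(iii), for any $b'$,
$$E\{W_{t,t^+}(b')U(\beta)\mid H_t,A_t\}=\max_aQ_t(H_t,a)+\sum_{s<t}R_s .$$
The right side depends on neither $A_t$ nor $b'$, and $E(z\mid H_t)=0$. Hence $E\{\xi U(\beta)\}=0$.

Define the population criterion
$$\mathcal D(b)=\max_t\epsilon^{k_t/2}\sup_{\xi\in\Xi_t}|E\{\xi U(b)\}|.$$
Fix $b\in\mathcal B$, and put $h=b-\beta$ and $x_t=\|S_t^\top h_t\|\ge|h_t|$. If $h_t\ne0$, choose $v=h_t/|h_t|$, $b'=b$ and $b''=\beta$ in (5). Then
$$E\{\xi U(b)\}=\sum_sE[\xi\{R_s(b)-R_s\}].$$
We bound the terms in four ranges, using $E(\xi\mid H_t,A_t)=z$ and $E|\xi|=E|z|\le\|v^\top S_t\|/2$.

* For $s<t$, the term is zero.
* For $s=t$, it equals $-E\{\mu_{tA}(1-\mu_{tA})(v^\top S_t)(S_t^\top h_t)\}\le-(\epsilon/2)\|v^\top S_t\|\,x_t$.
* For $t<s\le t^+$, Lemma 2(ii) shows that it equals
$$-E\{z_+W_{t,t^+}(b)R_s(\beta)\}-E\{z_-W_{t,t^+}(\beta)R_s(b)\}\le0 .$$
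* For $s>t^+$, it is at most $\|v^\top S_t\|\sqrt L\,x_s/2$.

Since $\|v^\top S_t\|\ge1$, rearranging gives (8) with $\eta=2\mathcal D(b)/\epsilon$. Inequality (8) is trivial when $h_t=0$. Lemma 3 therefore yields
$$\sum_t|b_t-\beta_t|\le e^{(1/2+o(1))\Lambda}\,\mathcal D(b)\qquad\text{for every }b\in\mathcal B.\tag{15}$$

It remains to control sampling error. Let
$$\zeta=\max_t\epsilon^{k_t/2}\sup_{\xi\in\Xi_t,\,b\in\mathcal B}|\mathbb P_n\{\xi U(b)\}-E\{\xi U(b)\}|.$$
Since $\beta\in\mathcal B$ and $\mathcal D(\beta)=0$, we have $\mathcal D(\check\beta)\le2\zeta+1/n$.

On $\mathcal B$, $|U(b)|\le3T\sqrt L$. By Lemma 2(i), the stage $t$ class satisfies the bounds of Lemma 1 with $F=3LT\epsilon^{-k_t}$ and $\sigma=3LT\epsilon^{-k_t/2}$. Its members depend on $(b',b'')$ through at most $2T$ half-space indicators, each in dimension at most $L$. They are Lipschitz, with constant $CF$, in each of $v,b_1,\dots,b_T$. Covering these ingredients separately at radius $\delta/(CT)$ verifies the covering condition with $A=CT$ and $D=CLT$. Hence $\Gamma\le CLT^2$, and summing over $t$ gives
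$$E\zeta\le C(LT)^4\{n^{-1/2}+e^{\kappa mq/2}/n\}.$$

If $n\ge e^{\kappa mq}$, this is at most $e^{o(\Lambda)}n^{-1/2}$, and (15) proves the coefficient bound. For smaller $n$, that bound follows from $\sum_t|\check\beta_t-\beta_t|\le4T$ and $\kappa mq\sim\Lambda$. Lemma 2(iv) then gives the regret bound, since $\sqrt L=e^{o(\Lambda)}$.

**Part (b).** Take the family constructed in Section S3, with $\omega$ as in (14), and let $\theta_0=\min\{1,(n\omega)^{-1/2}\}$. Two laws on $\{-1,1\}$ with means $x,x'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $4(x-x')^2/3$. By (7), the divergence between samples of size $n$ from $P_{\theta_0}$ and $P_{-\theta_0}$ is at most
$$\tfrac{16}3\,n\theta_0^2c_1^2\omega\le\tfrac1{48}.$$
By Pinsker's inequality, their total variation distance is less than $1/2$.

The optimal first treatments under the two laws are opposite. Any method therefore chooses the wrong first treatment with probability at least $1/4$ under one of them. By Lemma 2(iv), that choice costs at least $|\Delta_1|=\theta_0/8$. The expected regret is thus at least $\theta_0/32$, and (14) completes the proof. ∎
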